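\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time-reversible integer-valued autoregressive processes\\ of any order with dependent thinnings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine which stationary univariate integer-valued autoregressive (INAR) processes are time-reversible. The order may be finite or infinite, the thinnings of one count at different lags may have any joint distribution, and no moments are required. We assume that the operator is not identically zero, that the innovations vanish with positive probability, and that their support has greatest common divisor one. Up to a seasonal period, exactly two families are then reversible. One is the Poisson model of Alzaid and Al-Osh. The other is a new family of every order, whose marginals and innovations are both negative binomial. It extends the geometric INAR(1) process, has an explicit joint generating function, and admits any non-increasing non-negative mean coefficients with sum in $(0,1)$. Under the same assumptions, the time reversal of any other INAR process is not an INAR process at all.
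\end{abstract}

\section{Introduction}\label{sec:intro}

Counts observed over time, such as cases of a disease or claims on an insurer, are often modeled as the output of a population in which earlier events produce later ones. The basic model of this kind is the first-order integer-valued autoregressive (INAR) process \cite{McKenzie,AlOsh},
\[
X_t=\alpha\circ X_{t-1}+\varepsilon_t ,
\]
where $\alpha\circ X_{t-1}$ is a sum of $X_{t-1}$ independent and identically distributed (iid) counting variables, and the innovations $\varepsilon_t$ are iid.

At higher orders each count is thinned once for every lag, and one must say how these thinnings are related. They are independent in \cite{DuLi,Latour}. The same is true of the Poisson INAR($\infty$) process \cite{Kirchner}, which contains the linear Poisson INGARCH models \cite{Ferland}. They are jointly multinomial in \cite{Alzaid}, and this dependence is what keeps the marginal Poisson. Dependence between lags is thus a real modeling resource, and it offers an infinite-dimensional range of choices.

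A stationary process is time-reversible if $\{X_{-t}\}$ has the same law as $\{X_t\}$. For real-valued autoregressions this property singles out the Gaussian case \cite{Weiss}. For counts, the first order is well understood. Under binomial thinning, reversibility characterizes Poisson innovations and has been used to test for them \cite{SchweerWeiss}. A reversible negative binomial INAR(1) process was found in \cite{AlyBouzar}; see also \cite[Proposition 3.9]{AlyBouzar17}. Reversible univariate first-order compound autoregressions were classified in \cite{DGJ}, and reversible infinitely divisible Markov counts in \cite{WolpertBrown}. Beyond the first order, the closest work is \cite{Schweer}, which treats the finite-order models of \cite{Alzaid} and \cite{DuLi} with binomial thinning. There the Poisson model of \cite{Alzaid} is reversible.

Guerrero, Barreto-Souza and Ombao \cite{GBO} proposed to fix the marginal and innovation distributions first and to deduce the operator from them. With both distributions geometric, they obtained a reversible process, called Geo-INAR(1). They noticed that in this case, as in the Poisson case, the two distributions belong to one family, and they conjectured that reversibility comes with their construction. This raises a broader question. If the whole operator is left free, including its order and the dependence between its lags, which INAR processes are reversible?

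We answer this question for univariate processes with a nonzero operator, assuming that $P(\varepsilon_t=0)>0$ and that the support of $\varepsilon_t$ has greatest common divisor one. Our results are the following. (i) We construct reversible INAR processes of every order, finite or infinite, with negative binomial (in particular, geometric) marginals and innovations, and we compute all their finite-dimensional generating functions. (ii) We prove that these processes, their seasonal versions, and the Poisson processes of \cite{Alzaid} (allowing infinite order) are the only reversible ones. So reversibility forces the marginal and the innovations into the same family. (iii) For every other process satisfying our assumptions, no INAR model describes the reversed series. The direction of time is then identified by the law of the counts.

The main difficulty is in (ii) and (iii). With dependent thinnings there is no Markov property to rely on, and hence no detailed balance equation. We replace it by an identity obtained from long runs of zeros. This identity fixes the innovations, by an argument close to those of \cite{DGJ,WolpertBrown}. To fix the operator, we study the singularities of its generating function and use the non-negativity of its coefficients.

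Section \ref{sec:model} defines the general model and the new operator. Section \ref{sec:properties} gives the properties of the new processes. The characterization is stated and proved in Section \ref{sec:main}, apart from one proposition whose proof occupies Appendix \ref{sec:proofs}.

\section{New INAR processes}\label{sec:model}

Let $\xi=(\xi_1,\xi_2,\ldots)$ be a random sequence of non-negative integers with an arbitrary joint distribution. We call it the \emph{counting sequence}. Let $\varepsilon$ be a non-negative integer-valued random variable. Their probability generating functions (pgfs) are $\Psi_\xi(u_1,u_2,\ldots)=E\prod_k u_k^{\xi_k}$ and $\Psi_\varepsilon(u)=E u^\varepsilon$.

\begin{definition}[INAR process]\label{def:inar}
Let $\varepsilon_t$ and $\xi^{t,i}$, for $t\in\Z$ and $i\geq1$, be mutually independent copies of $\varepsilon$ and $\xi$. Consider
\begin{equation}\label{eq:process}
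X_t=\sum_{k\geq1}\sum_{i=1}^{X_{t-k}}\xi_k^{t-k,i}+\varepsilon_t .
\end{equation}
Solve this recursion for $t\geq t_0$, with $X_t=0$ for $t<t_0$, and take the increasing limit as $t_0\to-\infty$. The limit $\{X_t\}_{t\in\Z}$ is stationary. We call it an \emph{INAR process} if it is finite almost surely. Its \emph{order} is $\sup\{k:P(\xi_k>0)>0\}$.
\end{definition}

Finiteness holds, for instance, when $E\varepsilon<\infty$ and $\sum_kE\xi_k<1$. In population terms, $\varepsilon_t$ immigrants are born at time $t$, each individual has $\xi_k$ children at age $k$, and $X_t$ counts all births at time $t$. The families founded by the immigrants are independent. Hence, for $s_t\in[0,1]$ with all but finitely many equal to one,
\begin{equation}\label{eq:pgf}
E\prod_t s_t^{X_t}=\prod_t\Psi_\varepsilon(U_t),\qquad
U_t=s_t\Psi_\xi(U_{t+1},U_{t+2},\ldots).
\end{equation}
Here $U_t$ is the pgf of a family founded at time $t$, so $U_t=1$ for large $t$.

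\begin{example}\label{ex:known}
Independent Bernoulli $\xi_k$ give the model of \cite{DuLi}. Independent Poisson $\xi_k$ with Poisson innovations give the Poisson INAR($\infty$) and linear INGARCH models. If $\sum_k\xi_k\leq1$ almost surely, we obtain the model of \cite{Alzaid}.
\end{example}

Write $\mathrm{NB}(r,\mu)$ for the distribution with pgf $[1+\mu(1-s)]^{-r}$, and let $\mathrm{Geo}(\mu)=\mathrm{NB}(1,\mu)$.

\begin{definition}[Lifetime operator]
Let $\delta\geq0$, and let $K$ satisfy $P(K=k)=p_k$ for $k\geq0$, with $p_0<1$. Let $Z_1,Z_2,\ldots$ be iid $\mathrm{Geo}(\delta)$ variables independent of $K$. The \emph{lifetime operator} has the counting sequence
\[
\xi_k=Z_k\ind_{\{k\leq K\}}+\ind_{\{k=K\}},\qquad k\geq1 .
\]
Equivalently,
\begin{equation}\label{eq:lifetime}
\Psi_\xi(u)=p_0+\sum_{k\geq1}p_k\,u_k\prod_{j=1}^k\frac1{1+\delta(1-u_j)} .
\end{equation}
Its \emph{mean coefficients} are $\alpha_k=E\xi_k=p_k+\delta\sum_{j\geq k}p_j$, and we put $\alpha=\sum_k\alpha_k$.
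\end{definition}

An individual thus has a geometric number of children in each period of its life, and one more child in the last period.

\begin{definition}[PL-INAR and NBL-INAR processes]
Consider Eq.~\eqref{eq:process} with a lifetime operator and $\alpha<1$. The process is a \emph{Poisson lifetime} (PL-INAR) process if $\delta=0$ and $\varepsilon\sim\mathrm{Poisson}(\lambda)$, $\lambda>0$. It is a \emph{negative binomial lifetime} (NBL-INAR) process if $\delta>0$ and $\varepsilon\sim\mathrm{NB}(r,\delta)$, $r>0$, with the same $\delta$ as in the operator.

In the version \emph{with period} $\ell\geq1$, the sequence $(\xi_\ell,\xi_{2\ell},\ldots)$ has the pgf \eqref{eq:lifetime} and all other $\xi_k$ vanish. This version interleaves $\ell$ independent copies of the process with period one.
\end{definition}

\begin{remark}
The PL-INAR processes of finite order are the Poisson processes of \cite{Alzaid}. The NBL-INAR process with $K\leq1$ is the reversible process of \cite{AlyBouzar}, and for $r=1$ it is the Geo-INAR(1) process of \cite{GBO}. Geometric reproduction during a random lifetime defines the linear-fractional Crump--Mode--Jagers processes of \cite{Sagitov}, a discrete counterpart of the splitting trees of \cite{Lambert}. That reproduction law is a special case of Eq.~\eqref{eq:lifetime}, with $K$ the last age at which a child is born. We have not found the higher-order stationary processes above, or their reversibility, in the literature.
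\end{remark}

\section{Stochastic properties of the lifetime INAR processes}\label{sec:properties}

The period is one in this section unless stated otherwise. Define $\psi_0=1$ and, for $h\geq1$,
\[
\psi_h=\sum_{j=1}^h\alpha_j\psi_{h-j},\qquad \kappa_h=\delta\sum_{j=0}^{h-1}\psi_j-\psi_h .
\]
Also let
\begin{equation}\label{eq:S}
S(s_1,\ldots,s_n)=\sum_{l=1}^n\ \sum_{1\leq t_1<\cdots<t_l\leq n}\ \prod_{i=1}^l(1-s_{t_i})\prod_{i=1}^{l-1}\kappa_{t_{i+1}-t_i}.
\end{equation}

\begin{proposition}\label{prop:joint}
Take a lifetime operator, with $\varepsilon\sim\mathrm{Poisson}(\lambda)$ if $\delta=0$ and $\varepsilon\sim\mathrm{NB}(r,\delta)$ if $\delta>0$. The limit in Definition \ref{def:inar} is finite if and only if $\alpha<1$. In that case, with $\mu=\delta/(1-\alpha)$,
\[
E\prod_{t=1}^n s_t^{X_t}=
\begin{cases}
\exp\{-\lambda S(s_1,\ldots,s_n)/(1-\alpha)\},&\delta=0,\\[2pt]
[1+\mu S(s_1,\ldots,s_n)]^{-r},&\delta>0.
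\end{cases}
\]
\end{proposition}

\begin{proof}
Use Eq.~\eqref{eq:pgf} with $s_t=1$ outside $[1,n]$. Put $\Delta_t=\prod_{j\geq t}[1+\delta(1-U_j)]$ and $V_t=(1-U_t)\Delta_{t+1}$, so that $\Delta_t=1+\delta\sum_{j\geq t}V_j$. By Eq.~\eqref{eq:lifetime},
\[
\Delta_{t+1}\Psi_\xi(U_{t+1},\ldots)
=p_0\Delta_{t+1}+\sum_{k\geq1}p_k(\Delta_{t+k+1}-V_{t+k})
=\Delta_{t+1}-\sum_{j\geq1}\alpha_jV_{t+j}.
\]
Set $x_t=V_t-\sum_j\alpha_jV_{t+j}$, so that $V_t=\sum_{h\geq0}\psi_hx_{t+h}$. The last display gives
\[
x_t=(1-s_t)\Big(\Delta_{t+1}-\sum_{j\geq1}\alpha_jV_{t+j}\Big)
=(1-s_t)\Big(1+\sum_{h\geq1}\kappa_hx_{t+h}\Big).
\]
Iterating, we get $\sum_tx_t=S$. If $\alpha<1$, then $\sum_h\psi_h=1/(1-\alpha)$ and so $\sum_tV_t=S/(1-\alpha)$. The product in Eq.~\eqref{eq:pgf} equals $\exp(-\lambda\sum_tV_t)$ or $(1+\delta\sum_tV_t)^{-r}$, which gives the formula. If $\alpha\geq1$, take $n=1$ and $s_1<1$. Then $\sum_tV_t=(1-s_1)\sum_h\psi_h=\infty$, so $X_1=\infty$ almost surely.
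\end{proof}

\begin{proposition}\label{prop:reversible}
The PL-INAR and NBL-INAR processes, with any period, are time-reversible. The marginal of a PL-INAR process is $\mathrm{Poisson}(\lambda/(1-\alpha))$. For an NBL-INAR process:
\begin{enumerate}
\item[i.] $X_t\sim\mathrm{NB}(r,\mu)$.
\item[ii.] The autocorrelation at lag $h\geq1$ is $\rho_h=(\psi_h+\delta\sum_{j\geq h}\psi_j)/(1+\mu)$.
\item[iii.] With $\delta_h=(1-\rho_h)\mu$,
\[
E\big(s^{X_{t+h}}\mid X_t\big)=[1+\delta_h(1-s)]^{-r}\Big(1-\frac{\rho_h(1-s)}{1+\delta_h(1-s)}\Big)^{X_t}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Reflecting a set $\{t_1,\ldots,t_l\}$ only reverses the order of its gaps. Hence $S(s_1,\ldots,s_n)=S(s_n,\ldots,s_1)$, which is reversibility. Interleaving independent copies preserves it. The marginals are the case $n=1$.

In the NBL-INAR case, the pair $(X_t,X_{t+h})$ has pgf
\[
\big\{1+\mu[(1-s')+(1-s)+\kappa_h(1-s')(1-s)]\big\}^{-r}.
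\]
The covariance is therefore $r\mu(\mu-\kappa_h)$ and the variance is $r\mu(1+\mu)$. This gives (ii) and $\kappa_h=\delta_h-\rho_h$. Multiplying the right side of (iii) by $(s')^{X_t}$ and taking expectations yields the same bivariate pgf, which proves (iii).
\end{proof}

Item (iii) is the first-order transition law with the autocorrelation replaced by $\rho_h$. The next result carries the pre-specification approach of \cite{GBO} to all orders.

\begin{proposition}
Let $r,\mu>0$, and let $\alpha_1\geq\alpha_2\geq\cdots\geq0$ have sum $\alpha\in(0,1)$. There is a time-reversible INAR process with mean coefficients $\alpha_k$, marginal $\mathrm{NB}(r,\mu)$ and innovations $\mathrm{NB}(r,(1-\alpha)\mu)$.
\end{proposition}

\begin{proof}
Let $\delta=(1-\alpha)\mu$ and $\bar p_k=\sum_{j\geq0}\alpha_{k+j}(1+\delta)^{-j-1}$. This sequence decreases to zero and $\bar p_1<1$, so there is a $K$ with $P(K\geq k)=\bar p_k$. The mean coefficients of its lifetime operator are $(1+\delta)\bar p_k-\bar p_{k+1}=\alpha_k$. Now apply Proposition \ref{prop:reversible}.
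\end{proof}

\section{Characterization of time-reversible INAR processes}\label{sec:main}

\begin{theorem}\label{theo:main}
Let $\{X_t\}$ be an INAR process of finite or infinite order with $P(\xi\neq0)>0$. Assume that $P(\varepsilon=0)>0$ and that the support of $\varepsilon$ has greatest common divisor one. The following are equivalent.
\begin{enumerate}
\item[a.] $\{X_t\}$ is time-reversible.
\item[b.] $\{X_{-t}\}$ has the law of some INAR process, with any innovations and any counting sequence.
\item[c.] The laws of $\varepsilon$ and $\xi$ are those of a PL-INAR process, or of an NBL-INAR process with some period.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas and a proposition. The first lemma removes the influence of the unobserved past.

\begin{lemma}\label{lem:zeros}
Let $\{X_t\}$ be an INAR process with $0<P(\varepsilon=0)<1$. Then $\xi$ has finitely many nonzero terms almost surely, $p_0:=P(\xi=0)>0$, and $P(X_0=0)>0$. For $s\in[0,1]^n$, define
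\[
U_t=s_t\Psi_\xi(U_{t+1},\ldots,U_n,0,0,\ldots),\qquad
\Phi_n(s)=\sum_{t=1}^n\log\frac{\Psi_\varepsilon(U_t)}{\Psi_\varepsilon(0)} .
\]
Let $F_k(s)=E\big[\prod_{t=1}^ns_t^{X_t};\ X_t=0\text{ on }[1-k,0]\cup[n+1,n+k]\big]$. Then $F_k(s)/F_k(0)\to\exp\Phi_n(s)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the probability that the families founded at time $t$ have a birth in $[1,n]$. These events are independent and $X_1+\cdots+X_n<\infty$. So $\sum_t\pi_t<\infty$ by the second Borel--Cantelli lemma.

Taking $n=1$, we see that the number of times at which a given family has births has finite mean. Hence $\xi$ is finitely supported and $p_0>0$. Also $P(X_1=0)=\prod_t(1-\pi_t)>0$, because $1-\pi_t\geq\Psi_\varepsilon(0)$.

Compute $F_k(s)$ and $F_k(0)$ by Eq.~\eqref{eq:pgf}. The factors with $-k<t\leq0$ or $t>n$ agree. For $t\leq-k$, the two factors are at least $\Psi_\varepsilon(0)$ and differ by at most $\pi_t$, so the product of their ratios tends to one. The ratios for $1\leq t\leq n$ converge to $\Psi_\varepsilon(U_t)/\Psi_\varepsilon(0)$ by dominated convergence.
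\end{proof}

The second lemma solves an equation of the kind met in the first-order problem \cite{DGJ,WolpertBrown}. We include a proof because we need it without moment or divisibility assumptions.

\begin{lemma}\label{lem:riccati}
Let $\phi(x)=\sum_{i\geq1}\phi_ix^i$, $a$ and $\tilde a$ be real power series, with $\gcd\{i:\phi_i\neq0\}=1$ and $a(0)=\tilde a(0)=1$. Assume that $a$ is nonconstant, has non-negative coefficients, and satisfies
\begin{equation}\label{eq:functional}
\phi(xa(z))-\phi(x)=\phi(z\tilde a(x))-\phi(z).
\end{equation}
Then $\phi_1\neq0$, $\phi'(z)=\phi_1/(1-\beta z)$ for some $\beta\geq0$, and $a(z)=1+cz\phi'(z)$ for some $c$.
\end{lemma}

\begin{proof}
Let $d$ be the lowest exponent in $\phi$. The left side of Eq.~\eqref{eq:functional} is $\phi_d(a^d-1)x^d+O(x^{d+1})$. The right side is $\sum_{j\geq1}z^j\phi^{(j)}(z)(\tilde a(x)-1)^j/j!$. Hence $\tilde a(x)=1+c\phi_dx^d+\cdots$ with $c\neq0$, and $a^d=1+cz\phi'(z)$. By symmetry $\tilde a^d=1+\tilde cx\phi'(x)$, and the coefficient of $x^d$ gives $\tilde c=c$.

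Suppose that $d>1$, and let $e$ be the lowest exponent in $\phi$ not divisible by $d$. It is also the lowest such exponent in $\tilde a$, where its coefficient is $ce\phi_e/d$. The coefficient of $x^e$ in Eq.~\eqref{eq:functional} gives $a^e-1=(e/d)(a^d-1)$. This is impossible for nonconstant $a$, so $d=1$.

The coefficient of $x^2$ now gives
\[
\phi_2(a^2-1)=2c\phi_2z\phi'+\tfrac12c^2\phi_1^2z^2\phi'',
\]
that is, $\phi_1^2\phi''=2\phi_2(\phi')^2$. Thus $\phi'=\phi_1/(1-\beta z)$ with $\beta=2\phi_2/\phi_1$. Finally $\beta\geq0$, because $a=1+c\phi_1z/(1-\beta z)$ has non-negative coefficients.
\end{proof}

The following proposition is the core of the paper. It is proved in Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:rigid}
Let $G$ be a nonconstant power series in $u_1,u_2,\ldots$ with non-negative coefficients. Assume that $G(0)=1$, that $G(b,b,\ldots)<\infty$ for some $b\in(0,1)$, and that the indices of the variables occurring in $G$ have greatest common divisor one. For each $n$, define series $u_1,\ldots,u_n$ in $s_1,\ldots,s_n$ by $u_t=s_tG(u_{t+1},\ldots,u_n,0,\ldots)$. If $\prod_{t=1}^n(1-u_t)$ has degree at most one in $s_n$ for every $n$, then there are constants $c_k\geq0$ such that
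\begin{equation}\label{eq:target}
G(u)=1+\sum_{k\geq1}\frac{c_ku_k}{(1-u_1)\cdots(1-u_k)} .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Proposition \ref{prop:reversible} shows that (c) implies (a), and (a) clearly implies (b). Assume (b), and mark the objects of the reversed model with a tilde. Since $0<P(X_0=0)<1$, we have $0<P(\tilde\varepsilon=0)<1$. Lemma \ref{lem:zeros} applies to both models and gives
\[
\Phi_n(s_1,\ldots,s_n)=\tilde\Phi_n(s_n,\ldots,s_1).
\]
Put $\phi=\Phi_1=\tilde\Phi_1$, so that $\phi(x)=\log[\Psi_\varepsilon(p_0x)/\Psi_\varepsilon(0)]$. The exponents in $\phi$ have greatest common divisor one.

For $n\geq2$, write $s=(x,y,z)$ with $x=s_1$ and $z=s_n$. The variable $x$ enters only the first term of $\Phi_n$, and $z$ enters only the first term of $\tilde\Phi_n$. Hence, for small $x$ and $z$,
\begin{align}
\Phi_n(x,y,z)-\Phi_n(0,y,z)&=\phi(xA(y,z)),\nonumber\\
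\Phi_n(x,y,z)-\Phi_n(x,y,0)&=\phi(z\tilde A(x,y)).\label{eq:last}
\end{align}
Here $A=\Psi_\xi(U_2,\ldots,U_n,0,\ldots)/p_0$, and $\tilde A$ is its analogue in the reversed model. It follows that
\[
\phi(xA(y,z))-\phi(xA(y,0))=\phi(z\tilde A(x,y))-\phi(z\tilde A(0,y)).
\]
For fixed $y$, rescaling $x$ and $z$ turns this into Eq.~\eqref{eq:functional}, with $a(z)=A(y,z/\tilde A(0,y))/A(y,0)$. This series is nonconstant when $y$ is positive and $n-1$ is the last nonzero index of some possible value of $\xi$. By Lemma \ref{lem:riccati}, $\phi'(x)=\phi_1/(1-\beta x)$ with $\beta\geq0$, and clearly $\phi_1>0$.

\medskip\noindent\emph{Case $\beta=0$.} The innovations are Poisson. By Lemma \ref{lem:riccati}, $A(y,z)$ is affine in $z$ for all $n$ and $y$, and so is $U_1=p_0xA$. Therefore no finite family of positive probability has two births at its last birth time.

Suppose that some possible value $v$ of $\xi$ has at least two children. Let $j$ be its last birth age, and let $i\leq j$ be the age at which another of these children is born. Give the offspring $v$ to a founder born at time $0$ and to these two children. This produces two distinct grandchildren born at time $i+j$. Give $v$ to both of them, and let everybody else be childless. The last birth time is $i+2j$, and it carries at least two births, a contradiction. Hence $\sum_k\xi_k\leq1$, which is Eq.~\eqref{eq:lifetime} with $\delta=0$.

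\medskip\noindent\emph{Case $\beta>0$.} Now $\Psi_\varepsilon(u)$ is proportional to $(1-bu)^{-r}$, with $b=\beta/p_0$ and $r=\phi_1/\beta$. So $b<1$ and $\varepsilon\sim\mathrm{NB}(r,\delta)$ with $\delta=b/(1-b)$.

Put $G(u)=\Psi_\xi(u/b)/p_0$ and $u_t=bU_t$. Then
\[
u_t=(\beta s_t)\,G(u_{t+1},\ldots,u_n,0,\ldots),\qquad \prod_{t=1}^n(1-u_t)=e^{-\Phi_n/r}.
\]
By Eq.~\eqref{eq:last}, this product equals its value at $z=0$ times $1-\beta z\tilde A(x,y)$. It is thus affine in the last variable, as it also is for $n=1$.

Let $\ell$ be the greatest common divisor of the indices occurring in $G$, and set $s_t=0$ unless $\ell$ divides $t$. Proposition \ref{prop:rigid} then applies to $G$ as a series in $u_\ell,u_{2\ell},\ldots$. Eq.~\eqref{eq:target} becomes Eq.~\eqref{eq:lifetime} for $(\xi_\ell,\xi_{2\ell},\ldots)$, with $p_k=p_0bc_k(1-b)^{-k}$.

\medskip In both cases $\alpha<1$ by Proposition \ref{prop:joint}. This proves (c).
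\end{proof}

\begin{example}
Consider a linear Poisson INGARCH or Poisson INAR($\infty$) process with a positive intercept and a nonzero operator. Its innovations are Poisson, but an individual can have two children. So its time reversal is not an INAR process. The same conclusion holds for the model of \cite{DuLi} with two or more nonzero coefficients and any innovations allowed in Theorem \ref{theo:main}. Indeed, two children are possible there, while each $\xi_k$ is bounded.
\end{example}

\begin{remark}
Under its assumptions, Theorem \ref{theo:main} proves the converse of the conjecture in \cite{GBO} at every order: a reversible process has Poisson marginal and innovations, or negative binomial ones with a common $r$. It also shows that the conjectured implication can hold for no other family. For example, binomial thinning with the Hermite innovations $\Psi_\varepsilon(s)=\exp\{a_1(s-1)+a_2(s-1)^2\}$, $a_1>2a_2>0$, gives a Hermite marginal and an irreversible process.
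\end{remark}

\begin{remark}
Neither assumption on $\varepsilon$ can simply be dropped. Let $\{X_t\}$ be the first-order NBL-INAR process with $\xi_1\sim\mathrm{Geo}(\delta)$, $\delta<1$, and $r>1$. Then $\{X_t+1\}$ is a reversible INAR process with the same operator and innovations $1+\mathrm{NB}(r-1,\delta)$. Likewise $\{2X_t\}$ is a reversible INAR process with counting variables $2\,\mathrm{NB}(1/2,\delta)$ and innovations $2\,\mathrm{NB}(r,\delta)$. We do not classify such shifted or lattice cases.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop:rigid}}\label{sec:proofs}

Write $0^j$ for a string of $j$ zeros, and define
\[
G_j(u)=G(0^j,u_1,u_2,\ldots),\qquad q=\sup\{m\geq1:G_{m-1}\text{ is nonconstant}\}.
\]
Thus $q$ is the largest possible age at the first birth, and $G_j=1$ for $j\geq q$. A finite $q$ does not by itself imply a finite order. After some preparation, we treat finite $q$ by using the signs of coefficients, and infinite $q$ by using complex zeros.

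\subsection{Coordinates and singular points}

\paragraph{Formal identities.}
The \emph{window} $n$ is obtained by setting all variables of index greater than $n$ to zero. A series is determined by its restrictions to the windows. The relations $u_t=s_tG(u_{t+1},u_{t+2},\ldots)$ define an invertible formal change of variables that respects windows and shifts of the indices. So every series can be expanded in $u$ or in $s$. On window $n$ we write $y=(s_1,\ldots,s_{n-1})$ and $z=s_n$.

Let $\sigma$ raise all indices by one, and put
\[
D_t=\prod_{i\geq t}(1-u_i),\qquad D=D_1,\qquad N=DG .
\]
Then
\begin{equation}\label{eq:recursion}
D_t=D_{t+1}-s_t\,\sigma^tN .
\end{equation}
Let $\eta=b/G(b,b,\ldots)$. On any window, if all $|s_i|\leq\eta$, backward induction shows that each $u_t$ converges absolutely and $|u_t|\leq b$.

Let $\A$ be the vector space of series that, on every window, have the form $P_0(y)+zP_1(y)$ with $P_0,P_1$ convergent for $|y_i|<\eta$. We regard its elements as holomorphic functions of $s$ on $\{|y_i|<\eta\}\times\C$. The hypothesis gives $D_t\in\A$ for all $t$, and Eq.~\eqref{eq:recursion} gives $N\in\A$.

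For $j\geq1$, expand
\[
G_{j-1}(x,u)=\sum_{k\geq0}g_{jk}(u)x^k,\qquad (1-x)G_{j-1}(x,u)=\sum_{k\geq0}\nu_{jk}(u)x^k .
\]
The $g_{jk}$ have non-negative coefficients, $\nu_{j0}=G_j$, and $\nu_{j1}=g_{j1}-G_j$. In $N$, set $s_1=\cdots=s_{j-1}=0$, take the coefficient of $s_j^k$, and lower the remaining indices by $j$. The result is
\begin{equation}\label{eq:P}
P_{jk}:=\nu_{jk}DG^k=\nu_{jk}N^k/D^{k-1}\in\A .
\end{equation}
In particular, $DG_j\in\A$ for all $j\geq0$. Explicit arguments of $G$, $G_j$, $g_{jk}$ and $\nu_{jk}$ are always $u$-coordinates.

\paragraph{Regular points.}
Fix a window $n$ and $y\in[0,\eta)^{n-1}$. We have
\[
D_t=D_t|_{z=0}\,(1-zB_t),\qquad B_t=\sum_{i\geq t}\frac{\partial_zu_i}{1-u_i}\bigg|_{z=0},
\]
with $D_t|_{z=0}>0$ and $B_1\geq\cdots\geq B_n=1$. As series in $z$, the functions $u_t=1-D_t/D_{t+1}$ and $G=N/D$ have non-negative coefficients and no pole in $|z|<1/B_1$.

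By Tonelli's theorem, each $z\in[0,1/B_1)$ therefore gives a point $u\in[0,1)^n$ at which $G$ converges to $N/D$ and $u_t=s_tG(u_{t+1},\ldots)$. We call such a point \emph{regular}, in either coordinate system.

If $v$ is regular and $0\leq x<\min\{1,\eta G(v)\}$, then $(x,v)$ is regular on the next window. Indeed, its first $s$-coordinate is $x/G(v)<\eta$, and $D_1=(1-x)D_2>0$. Expanding $N=DG$ at $(0^{j-1},x,v)$ in powers of $x$ shows that Eq.~\eqref{eq:P} holds numerically at regular points.

Let $T_n$ be the set of regular points $\tau\in(0,1)^n$, in $u$-coordinates, with $G(\tau)>1/\eta$. It is open, since $s\mapsto u$ is triangular with positive diagonal derivatives. Write $D(\tau)=\prod_i(1-\tau_i)$.

For $\tau\in T_n$ and $m\geq1$, the point $(0^{m-1},x,\tau)$ is regular for all $x\in[0,1)$. As $x\uparrow1$, only $s_m$ varies, and it tends to $1/G(\tau)<\eta$. Denote the limiting point in $s$-coordinates by $o_m(\tau)$. At this point,
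\[
D_1=\cdots=D_m=0,\qquad D_{m+1}=D(\tau),\qquad \partial_zD_1=\cdots=\partial_zD_m\neq0 .
\]
Define
\[
R_m(\tau)=\frac{N(o_m(\tau))}{D(\tau)}=\lim_{x\uparrow1}(1-x)G_{m-1}(x,\tau)\geq0 .
\]

\begin{lemma}\label{lem:poles}
\begin{enumerate}
\item[i.] Let $f$ be a nonconstant series with non-negative coefficients in $u$, and suppose that $Df\in\A$. For all large $n$, the set $T_n$ is nonempty and $(Df)(o_1(\tau))>0$ for all $\tau\in T_n$. In particular, for each finite $m\leq q$, we have $R_m>0$ on $T_n$ for all large $n$.
\item[ii.] The series $G$, $g_{jk}$ and $\nu_{jk}$ converge on the open unit polydisc $\Disc^n$ of every window.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $u_1$ involves $z$ on all large windows. Its monomials in $s$ correspond to finite family trees founded at time $1$, in which the offspring of each individual is given by a monomial of $G$. We need a tree whose last birth is at time $n$.

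Fix a nonconstant monomial of $G$, and let $k$ be its largest index. By the assumption on the greatest common divisor, each residue class modulo $k$ contains the birth time $t$ of a childless individual in some finite tree. Give this individual the chosen offspring, do the same for one of its last children, and continue for $i$ steps. For all large $i$, the last birth is at time $t+ik$. This proves the claim.

By shifting, the claim holds for each fixed $u_i$. Since there are no cancellations, $f$ is nonconstant in $z$ on all large windows, for every positive $y$. As $Df$ and $D$ are affine in $z$, it follows that $Df$ is nonzero at the zero of $D$, and it is positive there because $f\geq0$. This gives the inequality in (i). Taking $f=G$ shows that $G\to\infty$ as $z\uparrow1/B_1$, so $T_n\neq\emptyset$.

For large $n$ and $\tau\in T_n$ we have $R_1(\tau)>0$, so $(x,\tau)\in T_{n+1}$ for $x$ close to one. Repeating this step gives regular points with any prescribed number of initial coordinates arbitrarily close to one. The series $G$ converges at these points, which proves (ii).
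\end{proof}

\begin{lemma}\label{lem:chart}
Let $\tau\in T_n$ and $m\geq1$, with $R_1(\tau),\ldots,R_{m-1}(\tau)>0$. On window $m+n$, the functions
\[
d_t=D_t/D_{m+1}\quad(t\leq m),\qquad u_t=1-D_t/D_{t+1}\quad(t>m)
\]
are holomorphic coordinates near $o_m(\tau)$, and this point has coordinates $(0,\tau)$.

For $u\in\Disc^{m+n}$ with $(u_m,\ldots,u_{m+n})$ close to $(1,\tau)$, let $s(u)$ be the point with $d_t=\prod_{i=t}^m(1-u_i)$ and the given $u_t$, $t>m$. Then $G=N/D$ and Eq.~\eqref{eq:P} hold with $G,\nu_{jk}$ evaluated at $u$ and the elements of $\A$ evaluated at $s(u)$.
\end{lemma}

\begin{proof}
The Jacobian is triangular. By Eq.~\eqref{eq:recursion}, its diagonal entries are $-R_{m-t}(\tau)$ for $t<m$ and $-G(\tau)$ for $t=m$, and they are positive for $t>m$. So it is invertible.

Suppose that $u$ is real and non-negative. Then $s(u)$ is real, $D_1>0$, and $s_t=(D_{t+1}-D_t)/\sigma^tN\geq0$. So $s(u)$ is regular and the identities hold there. They extend to complex $u$ by analyticity.
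\end{proof}

\subsection{The case of finite $q$}

Throughout this subsection, $n$ is large and $\tau\in T_n$. Lemma \ref{lem:chart} then applies with $m=q$ and with $m=q+1$. Let
\[
e_t=\prod_{i=t}^q(1-u_i)\quad(1\leq t\leq q+1),
\]
and let $\mathcal E$ be their linear span. For $m=q+1$ we have $d_t=(1-u_{q+1})e_t$. Suppose that $P\in\A$ vanishes at $o_{q+1}(\tau)$. Its Taylor expansion in $d$ shows that, with the last $n$ coordinates fixed at $\tau$,
\begin{equation}\label{eq:limit}
P/D_{q+1}\longrightarrow P^\tau\in\mathcal E\qquad\text{as }u_{q+1}\uparrow1,
\end{equation}
uniformly for $(u_1,\ldots,u_q)\in\Disc^q$.

For $j\geq0$, the series $DG_j$ equals $D$ when $s_1=\cdots=s_q=0$, so it vanishes at $o_{q+1}(\tau)$. Hence $G_j(u_1,\ldots,u_q,1,\tau)$ lies in $\mathcal E/e_1$. This space is spanned by $1$ and
\[
w_i=\frac{e_{i+1}-e_i}{e_1}=\frac{u_i}{(1-u_1)\cdots(1-u_i)},\qquad 1\leq i\leq q .
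\]
If $j\geq1$, then setting $u_1=\cdots=u_{q-1}=0$ gives $G_{j+q-1}=1$, so the coefficient of $w_q$ is zero. Since $G_j$ has non-negative coefficients, $\tau$ is positive and $n$ is arbitrarily large, we conclude that
\begin{equation}\label{eq:free}
G_j\text{ does not involve }u_q\qquad(j\geq1).
\end{equation}

For $j=0$, write $L_\tau=N^\tau$. Then
\begin{equation}\label{eq:L}
G(u_1,\ldots,u_q,1,\tau)=\frac{L_\tau}{e_1}=1+\sum_{i=1}^qc_i(\tau)w_i,\qquad c_i(\tau)=g_{i1}(0^{q-i},1,\tau).
\end{equation}
Here $c_q(\tau)>0$, because $G_{q-1}$ is nonconstant on large windows. We can also write
\[
L_\tau=(1-u_q)\Lambda_\tau+c_q(\tau)u_q,
\]
where $\Lambda_\tau$ is a polynomial in $u_1,\ldots,u_{q-1}$ with $\Lambda_\tau(0)=1$.

\paragraph{Step 1: $G$ involves only $u_1,\ldots,u_{q+1}$.}
By Eq.~\eqref{eq:L} and non-negativity, it is enough to show that no series $g_{j1}(0^{q-j},x,\tau)$, $j\leq q$, involves the variables $\tau$. Suppose that one does. For this $j$ and all large $n$,
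\begin{equation}\label{eq:strict}
c_j(\tau)<c_j(\tau')\quad\text{whenever }\tau,\tau'\in T_n\text{ and }\tau_i<\tau_i'\text{ for all }i.
\end{equation}
Consider $f=g_{j1}=G_j+P_{j1}/N$. We claim that there is a nonzero function $Q_\tau$ of $u_1,\ldots,u_{q-1}$, equal to a polynomial divided by $\Lambda_\tau^2$, such that all the series
\begin{equation}\label{eq:Q}
Q_\tau\,\big(1-c_q(\tau)/\Lambda_\tau\big)^k,\qquad k\geq0,
\end{equation}
have coefficients that are non-negative and non-decreasing in $\tau$. The limits used to prove this are uniform near the origin, so they also hold coefficientwise.

Suppose first that $f(0^q,\cdot)$ is nonconstant. When $s_1=\cdots=s_q=0$, we have $Df=D+P_{j1}$. Lemma \ref{lem:poles}(i), applied to $f(0^q,\cdot)$, gives $\gamma_\tau:=P_{j1}(o_{q+1}(\tau))/D(\tau)>0$. Therefore
\[
\lim_{x\uparrow1}(1-x)f(u_1,\ldots,u_q,x,\tau)=\gamma_\tau/L_\tau .
\]
The coefficient of $u_q^k$ is \eqref{eq:Q} with $Q_\tau=\gamma_\tau/\Lambda_\tau$. The claim follows because $f$ has non-negative coefficients.

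Suppose next that $f(0^q,\cdot)$ is constant. Then $P_{j1}$ vanishes at $o_{q+1}(\tau)$, and
\[
f(u_1,\ldots,u_q,1,\tau)=G_j(u_1,\ldots,u_q,1,\tau)+P_{j1}^\tau/L_\tau .
\]
Both $P_{j1}^\tau$ and $L_\tau$ are affine in $u_q$. By \eqref{eq:free}, the coefficient of $u_q^{k+1}$ has the form \eqref{eq:Q}. For large $n$ we have $Q_\tau\neq0$, provided that $f$ involves $u_q$.

If $f$ did not involve $u_q$, then neither would $\nu_{j1}=f-G_j=P_{j1}/N$. Apply Lemma \ref{lem:chart} with $m=q$ and let $u_q\uparrow1$. Since $N(o_q(\tau))>0$, we get
\[
\nu_{j1}(u_1,\ldots,u_q,\tau)=(P_{j1}/N)(o_q(\tau)).
\]
So $\nu_{j1}$ would involve none of $u_1,\ldots,u_q$, and would equal the constant $f(0^q,\cdot)-1$. Then $g_{j1}(0^{q-j},\cdot)=G_q+\nu_{j1}$ would be constant, contrary to the choice of $j$. This proves the claim.

We next show that $\Lambda_\tau\equiv1$. Otherwise, choose a positive vector $v$ such that the polynomial $x\mapsto\Lambda_\tau(xv)$ is nonconstant, and let $x_0$ be the smallest modulus of its roots. On this line the series \eqref{eq:Q} are nonzero, have non-negative coefficients and converge for $|x|<x_0$. For large $k$ they have a pole at every root.

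By Pringsheim's theorem, a series with non-negative coefficients and a finite radius of convergence is singular at that positive radius. So $x_0$ itself is a root. Just below $x_0$ we then have $0<\Lambda_\tau<c_q(\tau)$ and $Q_\tau>0$. This makes \eqref{eq:Q} negative for $k=1$, a contradiction.

Setting $u_q=0$ in Eq.~\eqref{eq:L} now gives $c_i(\tau)=1$ for $i<q$. Non-negativity in \eqref{eq:Q} gives $c_q(\tau)\leq1$. Monotonicity in \eqref{eq:Q}, with $k\to\infty$, gives $1-c_q(\tau)\leq1-c_q(\tau')$ for $\tau\leq\tau'$. So \eqref{eq:strict} fails for every index. This contradiction completes Step 1. In particular, $L_\tau=L$ does not depend on $\tau$ or $n$.

\paragraph{Step 2: $G$ does not involve $u_{q+1}$.}
Suppose that it does. The series $\nu_{1k}$ involve only $u_1,\ldots,u_q$, and one of them, say $\nu=\nu_{1k}$, involves $u_q$. By \eqref{eq:free}, $k\geq1$.

The quotient $P_{1k}/D_{q+1}=\nu e_1G^k$ has a finite limit as $u_{q+1}\uparrow1$. Hence $P_{1k}$ vanishes at $o_{q+1}(\tau)$, and Eq.~\eqref{eq:limit} gives
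\[
J:=\nu L^k/e_1^{k-1}\in\mathcal E\setminus\{0\}.
\]
The series $\hat J=JD_{q+1}$ and $\hat L=LD_{q+1}$ are linear combinations of $D_1,\ldots,D_{q+1}$, so they belong to $\A$. With $\chi=N/\hat L=Ge_1/L$, Eq.~\eqref{eq:P} reads
\[
P_{1k}/\hat J=\chi^k .
\]

On a large window, regard both sides as rational functions of $z$ over the field of fractions of the series in $y$. The left side has degree at most one. Suppose that $\chi$ depends on $z$. Then $k=1$, and $P_{11}/\hat J=N/\hat L$ are both in lowest terms. So $\hat J/\hat L$ is free of $z$, that is,
\[
\hat L\,\partial_z\hat J=\hat J\,\partial_z\hat L .
\]
Divide by $D_{q+1}$ and let $u_{q+1}\uparrow1$. At $o_{q+1}(\tau)$ the derivatives $\partial_zD_t$, $t\leq q+1$, have one common nonzero value. The sum of the coefficients of an element of $\mathcal E$ in the basis $(e_t)$ is its value at $u=0$. We obtain $L\,J(0)=J\,L(0)$, so $\nu=J/L$ is constant, a contradiction.

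Hence $\chi$ is free of the last variable on every large window, so it involves only finitely many of the $s_i$. It is nonconstant, since $G$ involves $u_{q+1}$ and $L/e_1$ does not. Let $s_M$ be the last variable that it involves.

Recall that $s_i=u_i/G(u_{i+1},\ldots,u_{i+q+1})$. Among $s_1,\ldots,s_M$, exactly $s_M$ involves $u_{M+q+1}$. By the chain rule, $\chi$ involves $u_{M+q+1}$. But $\chi=Ge_1/L$ involves only $u_1,\ldots,u_{q+1}$. This contradiction completes Step 2, and Eq.~\eqref{eq:L} is now Eq.~\eqref{eq:target}.

\subsection{The case of infinite $q$}

We will show that $\nu_{jk}=0$ for $k\geq2$ and that $\nu_{j1}$ is constant. The idea is that $P_{jk}/N^k=\nu_{jk}/D^{k-1}$ cannot have a pole at suitable zeros of $N$, whereas $P_{jk}$ has degree at most one in $z$.

The first lemma is a continuation argument of Hartogs type. It uses the following classical form of the two-constants theorem. Let $\Omega$ be a domain in a finite-dimensional complex space, $B\subset\Omega$ a closed ball of positive radius, and $C\subset\Omega$ a compact set. Then there are a compact $C'\subset\Omega$ and $\theta\in(0,1)$ such that
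\[
\sup_C|a|\leq\big(\sup_B|a|\big)^\theta\big(\sup_{C'}|a|\big)^{1-\theta}
\]
for every holomorphic function $a$ on $\Omega$.

\begin{lemma}\label{lem:hartogs}
Let $f$ be $N$ or one of the $\nu_{jk}/D^{k-1}$, regarded as a function of $u$. Fix $m\geq1$, and let $n'$ be large. On window $m+n'$, the function $f$ extends holomorphically to a neighborhood of $\Disc^{m-1}\times\{1\}\times\Disc^{n'}$. Moreover, for every $v_0\in\Disc^{n'}$ there is a function $F$, holomorphic near $(0,v_0)$, such that
\[
f(u_1,\ldots,u_m,v)=F(d_1,\ldots,d_m,v),\qquad d_t=\prod_{i=t}^m(1-u_i),
\]
near $(0^{m-1},1,v_0)$.
\end{lemma}

\begin{proof}
Since $q=\infty$, we have $R_1,\ldots,R_m>0$ on $T_{n'}$. In particular $N(o_m(\tau))\neq0$ for $\tau\in T_{n'}$. By Lemma \ref{lem:chart}, $f$ is a holomorphic function of $(d,v)$ for small $d$ and $v$ in a complex neighborhood $O$ of such a $\tau$. So, for some $\varrho\in(0,1)$, it extends to $|u_m-1|<4\varrho$ when the other variables lie in $\Disc^{m-1}\times O$.

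Expand $f=\sum_ia_i\,(u_m-1+\varrho)^i$, where the $a_i$ are holomorphic on $\Omega=\Disc^{m-1}\times\Disc^{n'}$. Cauchy's estimates give $\limsup_i(\sup_{C'}|a_i|)^{1/i}\leq1/\varrho$ for every compact $C'\subset\Omega$. On a closed ball in $\Disc^{m-1}\times O$, the bound improves to $1/(2\varrho)$. By the two-constants theorem, on each compact subset of $\Omega$ the bound is $1/(2^\theta\varrho)$ for some $\theta>0$. This gives the extension across $u_m=1$.

Now expand $f=\sum_i(1-u_m)^iF_i$, with $F_i$ holomorphic on $\Omega$. For $v\in O$, the term $(1-u_m)^iF_i$ is a homogeneous polynomial of degree $i$ in $d$. These polynomials form a finite-dimensional space. By the identity theorem, the same holds for all $v\in\Disc^{n'}$, with coefficients holomorphic in $v$.

The terms are uniformly bounded near $(0^{m-1},1,v_0)$, and the corresponding values of $d$ include a ball. A polynomial of degree $i$ that is bounded by one on this ball is bounded by $M^i$ on the unit ball, where $M$ depends only on the first ball. This follows from the maximum principle on complex lines through its center. By homogeneity, the series converges locally uniformly for $|d|<1/M$ and $v$ near $v_0$. Its sum is $F$.
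\end{proof}

From now on, fix $n$ and $\tau\in T_n$ with $R_1(\tau),R_2(\tau)>0$.

\begin{lemma}\label{lem:zero}
For all large $m$, the following statements hold.
\begin{enumerate}
\item[i.] On window $m+n$ there is a point $s^*$, with $|y_i^*|<\eta$, such that $N(s^*)=0$, $\partial_zN(s^*)\neq0$, and every $P_{jk}/N^k$ is holomorphic near $s^*$.
\item[ii.] $G_{m-3}$ has a zero in the unit polydisc of some window.
\end{enumerate}
\end{lemma}

\begin{proof}
After setting $s_1=\cdots=s_{m-3}=0$ and lowering the indices, $N$ becomes $DG_{m-3}$ on window $n+3$. By dominated convergence, $G_{m-3}(b,b,\ldots)\to1$. So
\begin{equation}\label{eq:converge}
DG_{m-3}\longrightarrow D\qquad(m\to\infty),
\end{equation}
uniformly for $|s_i|\leq\eta$. Both sides are affine in $z$, so the convergence is locally uniform on $\{|y_i|<\eta\}\times\C$. In particular, for large $m$, we have $\partial_z(DG_{m-3})\neq0$ on a fixed neighborhood of $o_3(\tau)$. The points $s^*$ chosen below lie in this neighborhood, once their $m-3$ initial zeros are removed.

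\medskip\noindent\emph{Case $R_m(\tau)=0$.} Take $s^*=o_m(\tau)$, so that $N(s^*)=0$. Apply Lemma \ref{lem:hartogs} to $f=\nu_{jk}/D^{k-1}$ with $v_0=(\tau,0^{n'-n})$, and restrict to window $m+n$.

The functions $d_t=D_t/D_{m+1}$ and $u_{m+1},\ldots,u_{m+n}$ are holomorphic in $s$ near $s^*$. Hence so is their composition with $F$. The identity $P_{jk}=FN^k$ holds at regular points whose $u$-coordinates are near $(0^{m-1},1,\tau)$. These include an open set of real points in every neighborhood of $s^*$: start from $(0^{m-1},x,\tau)$ with $x<1$ close to one, and make $s_1,\ldots,s_{m-1}$ slightly positive. So the identity holds near $s^*$, which proves (i).

For (ii), apply Lemma \ref{lem:hartogs} to $N$. As $x\uparrow1$, the function $v\mapsto(1-x)G_{m-1}(x,v)$ converges locally uniformly on $\Disc^{n'}$. The limit vanishes at $(\tau,0^{n'-n})$ and is positive on $T_{n'}$. By Hurwitz's theorem, $G_{m-1}(x,\cdot)$ has a zero for some $x<1$. Thus $G_{m-3}$ has a zero as well.

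\medskip\noindent\emph{Case $R_m(\tau)>0$.} Use the coordinates of Lemma \ref{lem:chart} at $o_3(\tau)$, with the last $n$ coordinates fixed at $\tau$. By Eq.~\eqref{eq:converge},
\[
DG_{m-3}/D(\tau)=d_1+E_m(d_1,d_2,d_3),
\]
where $E_m\to0$ uniformly near $0$ and $E_m(0)=R_m(\tau)$.

Let $\omega=\frac12e^{\mathrm{i}\pi/3}$ and put $d=(\omega^2x,\omega x,x)$. On a fixed disc in $x$, the right side equals $R_m(\tau)+(\omega^2+o(1))x$. By Rouch\'e's theorem, it has a zero
\[
x_m=4R_m(\tau)e^{\mathrm{i}\pi/3}(1+o(1)),\qquad x_m\to0 .
\]
We have $|1-\omega|<1$, and $|1-x_m|<1$ for large $m$. So the corresponding point $s^*$ of window $m+n$ has the $u$-coordinates
\[
(0^{m-3},\,1-\omega,\,1-\omega,\,1-x_m,\,\tau)\in\Disc^{m+n}.
\]

Let $W$ be the open set of points $s$, with $|y_i|<\eta$, at which all $D_t\neq0$ and all $u_t=1-D_t/D_{t+1}$ lie in $\Disc$. Move the three displayed complex coordinates along a segment to $(0,0,x)$, with $x<1$ close to one. This joins $s^*$ within $W$ to a regular point. Both sides of $N=DG$ and of Eq.~\eqref{eq:P} are holomorphic on $W$, and they agree on an open set of real points near that regular point. So they agree near $s^*$. This proves (i) and (ii).
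\end{proof}

We can now finish the proof. Near $s^*$ we have $N=(z-\zeta(y))\,\partial_zN$ with $\zeta$ holomorphic. By Lemma \ref{lem:zero}(i), $P_{jk}$ is divisible by $(z-\zeta(y))^k$. Since $P_{jk}$ is affine in $z$, it vanishes for $k\geq2$, and $P_{j1}/N$ is free of $z$. These conclusions hold on the whole window by analyticity, and the window is any sufficiently large one. Hence $\nu_{jk}=0$ for $k\geq2$, and $\nu_{j1}$ involves only finitely many $s$-variables, say $s_1,\ldots,s_M$.

Suppose that $\nu_{j1}$ is nonconstant. Let $\gamma s_1^{a_1}\cdots s_M^{a_M}$, with $\gamma\neq0$, be a nonconstant term of least total degree. Substitute $s_i=u_i/G(u_{i+1},\ldots)$ and write $v=(u_{M+1},u_{M+2},\ldots)$. The coefficient of $u_1^{a_1}\cdots u_M^{a_M}$ in $\nu_{j1}$ is
\[
\gamma\prod_{i=1}^MG_{M-i}(v)^{-a_i}.
\]
By Lemma \ref{lem:poles}(ii), this series converges on every unit polydisc. So some $G_l$ has no zero in any of these polydiscs. This contradicts Lemma \ref{lem:zero}(ii), because $G_{m-3}$ is a restriction of $G_l$ for large $m$.

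Therefore $\nu_{j1}=c_j-1$ is constant, where $c_j=g_{j1}(0)\geq0$. The definition of the $\nu_{jk}$ now gives
\[
G_{j-1}(x,u)-1=\frac{G_j(u)-1+c_jx}{1-x},\qquad j\geq1 .
\]
Applying this for $j=1,\ldots,n$ gives Eq.~\eqref{eq:target} on an arbitrary window $n$. This completes the proof of Proposition \ref{prop:rigid}. \qed

\end{document}
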